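# Solving Linear Programs in Parallel from a Predicted Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned warm starts for linear programs (LPs) predict which columns are basic at optimality, but an accurate prediction need not make the simplex method fast. We prove that a different algorithm can always exploit one. Suppose a set of columns differs in $k$ places from an optimal basis with positive nonbasic reduced costs. Then a deterministic algorithm finds the exact optimum in $O(k^2\log(2n/k)\log\chi)$ rounds of parallel linear solves. Here $n$ is the number of columns, and the nonzero optimal values and reduced costs lie in $[1/\chi,\chi]$. The constraint matrix is arbitrary, the errors are adversarial, and the optimum may be dense. Such LPs are therefore in NC when $k$ and $\log\chi$ are polylogarithmic. For a predictor with cross-entropy loss $\ell\ge1$, the bound is $O(\ell^2\log\chi)$ rounds, whatever the size of the LP. The method also approximates the optimal value of degenerate LPs, and it applies to zero-sum games, Markov decision processes and convex quadratic programs.

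## 1 Introduction

Learning a starting basis rests on a simple premise: an LP should be easy once the optimal status of almost every column is known. Predictors are accordingly trained to classify columns as basic or nonbasic (Fan et al., 2023). Parker et al. (2026) show that the premise fails for the simplex method. They construct two starts with the same overlap with the optimal basis and the same pivot count whose linear-algebra work differs by a factor of order $\sqrt m$, for $m$ rows. Their theorem leaves the underlying question open: does a nearly correct basis make an LP easier for *any* algorithm?

It is not clear that it should. A few columns must enter and a few must leave, and each group is hidden among many candidates. The predicted basic solution can be arbitrarily far from the optimum. Fixing some columns at their predicted status gives a smaller LP, but its optimum need not be near the prediction.

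We answer the question for parallel time. With $k$ wrong columns, the dimension enters the number of rounds only through a logarithm (Table 1).

| Method | Parallel time | Total work |
|---|---|---|
| Search all sets within distance $k$ | $\tilde O(1)$ | $n^{O(k)}$ |
| Dual simplex, any pivot rule (§3.1) | $\Omega(n)$ pivots already for $k=4$ | – |
| Interior point, no prediction (Lee & Sidford, 2013) | $\tilde O(\sqrt m)$ | polynomial |
| Theorem 1 | $\tilde O(k^2)$ | polynomial |

*Table 1: Worst-case cost from a prediction with $k$ wrong columns. $\tilde O$ hides logarithms of the size and of the required precision.*

Our algorithm, VoteStart, keeps an upper bound on every optimal variable and reduced cost. In each phase, every column independently decides which of its two bounds to halve. It does so by repeating a short test that may give the wrong answer. The algorithm never learns which answers are wrong. However, each wrong answer moves weight onto the mispredicted columns, and this cannot happen often. A majority vote is therefore always correct.

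**Contributions.**

- **Parallel time.** The number of wrong columns, and also the predictor's training loss, bound the number of rounds needed to solve an LP (§3.2). We know of no earlier bound of this kind for general LPs with polynomial work.
- **Degeneracy.** The optimal value can be approximated without any nondegeneracy assumption, with $k$ measured to the nearest optimal basis (§3.3).
- **Total work.** If few predicted values are small, the total number of linear solves is also polylogarithmic in $n$ (§3.4).
- **Applications.** We obtain high-accuracy parallel algorithms for games with a small-support equilibrium, decision processes with a nearly correct policy, and quadratic programs with a predicted active set (§5).

## 2 Related work

**Algorithms with predictions.** Dinitz et al. (2021) and Sakaue & Oki (2022) bound the running time of combinatorial algorithms by the numerical distance from a prediction to an optimum. Warm-start bounds for interior-point methods depend on the size of a data perturbation and on condition numbers (Yıldırım & Wright, 2002). Ye & Bennouna (2026) learn a low-dimensional reformulation for a fixed feasible region. Our prediction is one bit per column, and our error is a count.

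**Parallel linear programming.** Linear programming is P-hard (Dobkin et al., 1979). The best general depth bound with polynomial work that we know of is that of Lee & Sidford (2013). Jiang et al. (2026) reach matrix multiplication time with logarithmically many outer iterations, but each contains $\tilde O(n^2)$ successive coordinate steps. First-order methods for games need a number of rounds polynomial in the inverse accuracy (Nemirovski, 2004).

**Small certificates.** Clarkson (1995) reduces an LP with few variables and many constraints to small LPs. His method needs one dimension to be small, whereas both are large here. The closest result with two large dimensions is due to Maiti et al. (2023). They find all equilibria of an $n\times n$ zero-sum game by reading $\tilde O(nk^5)$ entries, when these equilibria use at most $k$ rows and columns in total. Their algorithm works with a matrix indexed by all candidate supports, so it bounds queries rather than time.

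**Sources of the method.** Halving upper bounds on a solution is the idea of Chubanov (2015). Our inner iteration is Peaceman–Rachford splitting (Lions & Mercier, 1979). Charging failures to the weights of a hidden small set follows Littlestone (1988) and Clarkson (1995), and Ene & Vladu (2019) analyze reweighted least squares by a related growth argument. The new step is a test for a single column whose failures can be charged in this way, for every constraint matrix.

## 3 Overlap bounds parallel time

We consider LPs $\min\{c^\top x: Ax=b,\ x\ge0\}$ with $n\ge2$ columns and $m$ linearly independent rows. Let
$$\mathcal M=\{(x,s): Ax=b,\ s=c-A^\top y\text{ for some }y\}.$$
A *solution* is a pair $(x^\star,s^\star)\in\mathcal M$ with $x^\star,s^\star\ge0$ and $x_j^\star s_j^\star=0$ for all $j$. It consists of an optimal point and optimal reduced costs. The set $\mathcal M$ has two properties.

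- **(M1)** $\langle x-x',s-s'\rangle\ge0$ for all $(x,s),(x',s')\in\mathcal M$. For an LP this product is zero.
- **(M2)** For every positive diagonal matrix $D$ and every vector $g$, exactly one pair in $\mathcal M$ satisfies $x+Ds=g$.

A *solve* computes the pair in (M2). It amounts to the system $ADA^\top y=b-Ag+ADc$, as in one interior-point iteration. A *round* consists of at most $n$ independent solves, each followed by a constant number of entrywise vector operations and sums.

A *prediction* is any set $B_0\subseteq[n]$. It need not be a basis. If it is a basis with overlap $|B_0\cap B^\star|/m=1-\alpha$, then $|B_0\triangle B^\star|=2\alpha m$.

### 3.1 No dual pivot rule exploits overlap

A folklore example shows why another algorithm is needed. Take columns $(1,j)^\top$ with costs $j^2$ for $j=1,\dots,n$, and let $b=(2,2n-1)^\top$. At the basis $\{j,l\}$, column $t$ has reduced cost $(t-j)(t-l)$. The dual-feasible bases are therefore the consecutive pairs, and $\{n-1,n\}$ is the only optimal one. Every dual simplex path from $\{1,2\}$ takes at least $n-2$ pivots, although only four columns are mispredicted. Appending rows that each fix one new variable brings the overlap arbitrarily close to 1.

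### 3.2 The number of wrong columns bounds the number of rounds

**Theorem 1 (Exact solution from a predicted basis).** Let $B^\star$ be an optimal basis with positive nonbasic reduced costs, and let $(x^\star,s^\star)$ be its solution. Suppose that $|B_0\triangle B^\star|\le k$ for an integer $1\le k\le n$. Suppose also that all nonzero entries of $x^\star$ and $s^\star$ lie in $[1/\chi,\chi]$, where $\chi\ge2$. Given the LP, $B_0$, $k$ and $\chi$, a deterministic algorithm computes $x^\star$ with
$$O\big(k^2\log(2n/k)\log\chi\big)$$
rounds and one further linear system.

If the basic values are also positive, the algorithm returns $B^\star$. In that case $k$ and $\chi$ need not be given, at the price of $O(\log n)$ times as many solves per round.

The condition on reduced costs holds for almost every cost vector, and primal degeneracy is allowed. No condition number of $A$ or of any basis appears. For totally unimodular $A$ and polynomially bounded integers $b$ and $c$, one can take $\log\chi=O(\log n)$.

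**Corollary 1 (Circuit depth).** For rational inputs of encoding length $N$, the algorithm has uniform Boolean circuits of size $\mathrm{poly}(N)$ and depth $k^2\log\chi\cdot\mathrm{polylog}(N)$. In particular, the problem is in NC when $k$ and $\log\chi$ are polylogarithmic in $N$.

Predictors usually output a probability for each column. Using these probabilities removes the remaining dependence on $n$.

**Corollary 2 (The training loss bounds the rounds).** Let $B^\star$ and $\chi$ be as in Theorem 1. Suppose that $q\in(0,1)^n$ and $\ell\ge1$ satisfy
$$\sum_{j\in B^\star}\log_2\frac1{q_j}+\sum_{j\notin B^\star}\log_2\frac1{1-q_j}\le\ell .$$
Given $q$, $\ell$ and $\chi$, one can compute $x^\star$ with $O(\ell^2\log\chi)$ rounds and one further linear system.

### 3.3 Degenerate LPs

These results follow from a statement that assumes no uniqueness. Fix a prediction $B_0$, a probability vector $p>0$ on $[n]$, integers $k\ge1$ and $L\ge0$, and numbers $R\ge\varepsilon>0$. Column $j$ is *wrong* for a solution if $j\in B_0$ and $s_j^\star>0$, or if $j\notin B_0$ and $x_j^\star>0$. A solution is *covered* if its entries are at most $R$ and its wrong columns lie in a set $E$ with
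$$|E|\le k,\qquad \sum_{e\in E}\log_2\frac1{|E|\,p_e}\le L. \tag{1}$$
For uniform $p$ and $k\le n$, we always take $L=k\lceil\log_2(3n/k)\rceil$. The second condition then follows from the first, because $t\log_2(3n/t)$ increases on $(0,n]$.

**Theorem 2 (Classifying every column).** Let $\mathcal M\subseteq\mathbb R^n\times\mathbb R^n$ be any set satisfying (M1) and (M2). In $O\big(k(L+1)\log(2R/\varepsilon)\big)$ rounds, VoteStart returns a set $P$ such that every covered solution satisfies
$$s_j^\star\le\varepsilon\quad(j\in P),\qquad x_j^\star\le\varepsilon\quad(j\notin P).$$
For an LP that has a covered solution, it also returns the optimal value to within $\varepsilon^2$.

One nearby optimal basis is thus enough to obtain the value, even if other optimal bases are far from the prediction.

### 3.4 Total work

Parker et al. (2026) warn that fewer iterations need not mean less work. The warning applies here, since a round contains $n$ solves. This factor can be removed when the prediction is right by a margin on most columns.

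**Theorem 3 (Few solves in total).** Let $(x^\star,s^\star)$ be a solution with entries at most $R$, and let $0<\theta\le1$ and $1\le k\le n$. Suppose that all but $k$ columns satisfy
$$x_j^\star\ge\theta R\ \text{ if }j\in B_0,\qquad s_j^\star\ge\theta R\ \text{ if }j\notin B_0 .$$
Given these parameters, a deterministic sequential algorithm achieves the conclusions of Theorem 2 for this solution with $O\big(k^3\theta^{-2}\log^2n\,\log(2R/\varepsilon)\big)$ solves in total.

The exceptional columns may be wrong, degenerate or arbitrarily small. Appendices A to C contain the proofs for this section.

## 4 VoteStart: halving bounds by majority vote

### 4.1 Bounds

The algorithm keeps positive numbers $X_j$ and $S_j$ such that every covered solution has $x_j^\star\le X_j$ and $s_j^\star\le S_j$. The product $\mu=X_jS_j$ is the same for all columns. We measure each variable in units of its bound and orient it by the prediction:
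$$(u_j,v_j)=\begin{cases}(x_j/X_j,\ s_j/S_j),&j\in B_0,\\ (s_j/S_j,\ x_j/X_j),&j\notin B_0.\end{cases}$$
The prediction says that $v=0$. A covered solution satisfies
$$0\le u_j^\star,v_j^\star\le1,\qquad u_j^\star v_j^\star=0,\qquad v_j^\star=0\ \text{ for }j\notin E. \tag{2}$$
Because the products $X_jS_j$ are equal, (M1) gives, for every point of $\mathcal M$,
$$\sum_j(u_j-u_j^\star)(v_j-v_j^\star)\ge0. \tag{3}$$

**Algorithm 1: VoteStart.**

1. Set $X_j=S_j=R$ for every $j$.
2. While $\mu>\varepsilon^2$, run a *phase*:
   - Run Test($i$) for all $i\in[n]$ in parallel.
   - For each $i$, halve the bound of the variable, $u_i$ or $v_i$, that its test returned.
3. Return $P=\{j:S_j\le X_j\}$.

Halving is safe unless the chosen variable exceeds $1/2$ in a covered solution. By complementarity, a solution has at most one such variable per column.

### 4.2 The test for one column

Put $w=8k$, $\tau=16w+1$ and $T=12L+1$.

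**Algorithm 2: Test($i$).**

1. Set the weights $\pi\leftarrow wp$.
2. Repeat the following *sweep* $T$ times.
   - Set $h\leftarrow0$.
   - Repeat $\tau$ times: find the point of $\mathcal M$ with
     $$u_i+v_i=\tfrac12,\qquad \pi_ju_j+v_j=h_j\quad(j\ne i),$$
     and then set $h_j\leftarrow|\pi_ju_j-v_j|$ for $j\ne i$.
   - Vote for $v_i$ if the mean of $v_i$ over these $\tau$ points is below $1/4$. Otherwise vote for $u_i$.
   - Set $\pi\leftarrow(1-\frac1{4k})\pi+h/\|h\|_1$, omitting the last term if $h=0$. Round every entry up to a multiple of $1/n$.
3. Return the variable with the majority of the votes.

Each equation in the inner step has the form $x_j+d_js_j=g_j$ with $d_j>0$, so the step is one solve. The weights stay positive. Their sum never exceeds $w$, because $(1-\frac1{4k})w+1+1=w$.

### 4.3 Why the majority is right

With unit weights, the usual analysis of this splitting needs order $n$ steps, since $\|u^\star\|^2$ can be as large as $n$. Weights of total mass $O(k)$ reduce this to $O(k)$ steps, provided that the wrong columns have enough weight. We make this condition precise as follows. A sweep is *honest* if its weights and its final vector $h$ satisfy
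$$\sum_{e\in E}\frac{h_e}{\pi_e}\le\|h\|_1. \tag{4}$$

**Lemma 1 (Honest sweeps vote safely).** If $u_i^\star>1/2$, every honest sweep votes for $v_i$. If $v_i^\star>1/2$, every honest sweep votes for $u_i$.

The algorithm cannot check (4), since it does not know $E$. But when (4) fails, adding $h/\|h\|_1$ to the weights at least doubles their product over $E$.

**Lemma 2 (Most sweeps are honest).** More than half of the $T$ sweeps are honest.

Lemma 1 uses the bound $u_j^\star\le1$ for every other column $j$. The parallel tests maintain these bounds for one another, which is why every column needs its own test.

## 5 Applications

The proofs for this section are in Appendix D.

**Zero-sum games.** Here no predictor is needed. The all-slack basis is nearly correct whenever some equilibrium has small support.

**Corollary 3 (Games with a small equilibrium).** Consider a zero-sum game with payoffs in $[1,2]$ and $n$ pure strategies in total. Suppose that some equilibrium uses at most $k\le n$ of them. Given $k$, the value can be computed to within $\delta\le1/2$ in $O(k^2\log(2n/k)\log(1/\delta))$ rounds. If the equilibrium is unique and the payoffs are multiples of $2^{-\beta}$ for an integer $\beta\ge1$, the equilibrium can be computed exactly in $O(k^3(\beta+\log k)\log n)$ rounds.

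Such games with a unique equilibrium are therefore in NC when $k$ and $\beta$ are polylogarithmic. Enumerating supports gives this only for constant $k$.

**Markov decision processes.** Solving these is P-complete in general (Papadimitriou & Tsitsiklis, 1987). A policy is a basis of the usual LP.

**Corollary 4 (Repairing a policy).** Consider a Markov decision process with $n$ state–action pairs, costs in $[0,1]$ and discount $\gamma<1$. Suppose we are given $k\ge1$ and a deterministic policy that differs from an optimal one in at most $k$ states. Then the optimal value of any state can be computed to within $\delta\le1/2$ in $O\big(k^2\log n\,\log\frac1{\delta(1-\gamma)}\big)$ rounds. All states can be treated in parallel.

**Quadratic programs.** Theorem 2 uses only (M1) and (M2), so it is not restricted to linear objectives.

**Corollary 5 (Predicted active sets).** Theorem 2 applies to the following problems.

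- Convex quadratic programs $\min\{c^\top x+\frac12x^\top Qx: Ax=b,\ x\ge0\}$.
- Linear complementarity problems $s=q+Mx$, $x,s\ge0$, $x^\top s=0$, with $M+M^\top\succeq0$.

Suppose the solution is unique, $x_j^\star+s_j^\star\in[1/\chi,\chi]$ for all $j$, and $|B_0\triangle\operatorname{supp}x^\star|\le k$. Then it can be computed exactly within the bound of Theorem 1.

## 6 Limitations and conclusion

**Limitations.**

- **Work.** Theorem 1 lowers parallel time but uses more total work than an interior-point method. We do not know whether $\mathrm{poly}(k,\log n,\log\chi)$ solves in total suffice, with comparable overhead, without the margin of Theorem 3.
- **Range of $k$.** The depth improves on $\tilde O(\sqrt m)$ only for $k$ below about $m^{1/4}$. The predictors of Parker et al. (2026) make far more errors. We have no lower bound matching $k^2$.
- **Degeneracy.** With multiple primal optima, we obtain the value and a classification of the columns, but not in general an optimal point.
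- **Precision.** The factor $\log\chi$ can be polynomial in the input length. Solves are exact, and we do not analyze floating-point errors.

**Conclusion.** Overlap with an optimal basis does not control the cost of the simplex method. Up to logarithmic factors in size and precision, it does bound the parallel time needed to solve the LP, and so does the cross-entropy loss on which basis predictors are trained.

## Appendix A: Proof of Lemmas 1 and 2 and Theorem 2

Fix a covered solution and its set $E$. Assume that the current bounds are valid for this solution, so that (2) and (3) hold.

### A.1 One sweep

Let $(u^t,v^t)$, for $0\le t<\tau$, be the points of a sweep, and let $h^t$ be the vector used in step $t$. Thus $h^0=0$. Write $h=h^\tau$ and $H=\|h\|_1$. For $j\ne i$, put
$$z_j^t=\pi_ju_j^t-v_j^t,\qquad z_j^\star=\pi_ju_j^\star-v_j^\star,\qquad a_j=\pi_ju_j^\star+v_j^\star .$$
Since $h_j^t=\pi_ju_j^t+v_j^t$, a difference of squares gives
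$$4\pi_j(u_j^t-u_j^\star)(v_j^t-v_j^\star)=(h_j^t-a_j)^2-(z_j^t-z_j^\star)^2. \tag{5}$$
Complementarity gives $|z_j^\star|=a_j$, and the update gives $|z_j^t|=h_j^{t+1}$. Hence $(z_j^t-z_j^\star)^2\ge(h_j^{t+1}-a_j)^2$. Summing (5) over $t$ telescopes, and so
$$\sum_t\sum_{j\ne i}(u_j^t-u_j^\star)(v_j^t-v_j^\star)\le\sum_{j\ne i}\frac{2a_jh_j-h_j^2}{4\pi_j}. \tag{6}$$

If the sweep is honest, then (2) and (4) give
$$\sum_{j\ne i}\frac{a_jh_j}{\pi_j}\le H+\sum_{e\in E}\frac{h_e}{\pi_e}\le2H. \tag{7}$$
By Cauchy–Schwarz and $\|\pi\|_1\le w$, we have $\sum_jh_j^2/\pi_j\ge H^2/w$. Therefore
$$\sum_{j\ne i}\frac{2a_jh_j-h_j^2}{4\pi_j}\le H-\frac{H^2}{4w}\le w. \tag{8}$$

**Proof of Lemma 1.** By (3), (6) and (8), an honest sweep satisfies
$$-\sum_t(u_i^t-u_i^\star)(v_i^t-v_i^\star)\le w.$$
Suppose that $u_i^\star=\frac12+\alpha$ with $\alpha>0$. Then $v_i^\star=0$. Substituting $u_i^t=\frac12-v_i^t$ gives $\sum_tv_i^t(v_i^t+\alpha)\le w$. By convexity, the mean $\bar v_i$ satisfies
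$$\bar v_i(\bar v_i+\alpha)\le w/\tau<1/16 .$$
Thus $\bar v_i<1/4$, and the sweep votes for $v_i$. If $v_i^\star>1/2$, the symmetric argument gives $\bar u_i<1/4$. Then $\bar v_i>1/4$, and the sweep votes for $u_i$. ∎

### A.2 Counting dishonest sweeps

**Proof of Lemma 2.** If $E$ is empty, every sweep is honest. Otherwise let $\Psi=\prod_{e\in E}\pi_e$. Initially $\Psi=\prod_{e\in E}(wp_e)$. The inequality of arithmetic and geometric means gives $\Psi\le(w/|E|)^{|E|}$ at all times. By (1), $\Psi$ never exceeds $2^L$ times its initial value.

Each update satisfies
$$\pi_e^{\rm new}\ge\Big(1-\frac1{4k}\Big)\Big(1+\frac{h_e}{H\pi_e}\Big)\pi_e,$$
where the last fraction is read as zero if $H=0$. The product of the first factors over $E$ is at least $3/4$. The product of the second factors is at least $1+\sum_{e\in E}h_e/(H\pi_e)$, which exceeds 2 in a dishonest sweep.

If $d$ sweeps are dishonest, it follows that $2^d(3/4)^T\le2^L$. Since $\log_2(4/3)<5/12$ and $L<T/12$, we obtain $d<T/2$. ∎

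### A.3 The classification

The initial bounds are valid. Suppose that they are valid at the start of a phase. By Lemmas 1 and 2, Test($i$) never returns a variable whose value in the solution exceeds half its bound. All bounds therefore remain valid, and every product $X_jS_j$ is halved. The algorithm does not depend on the solution we fixed, so this holds for all covered solutions at once.

After $\lceil2\log_2(R/\varepsilon)\rceil$ phases, $\min(X_j,S_j)\le\sqrt\mu\le\varepsilon$ for every $j$. This is the claimed property of $P$. Each phase takes $T\tau=O(k(L+1))$ rounds.

### A.4 The optimal value

With the final bounds, run the sweeps of Algorithm 2 once more with no tested column. Every column now uses the equation $\pi_ju_j+v_j=h_j$. For each sweep, record $c^\top\bar x$, where a bar denotes the mean over its $\tau$ steps. Return the median of these numbers. Lemma 2 is unchanged, so it suffices to prove accuracy for an honest sweep.

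Now (5) to (8) include all columns. By (3), (6) and (8), $H-H^2/(4w)\ge0$, so $H\le4w$. Both $2v_j^t=h_j^t-z_j^t$ and $2\pi_ju_j^t=h_j^t+z_j^t$ are at least $h_j^t-h_j^{t+1}$. Hence
$$\bar v_j\ge-\frac{h_j}{2\tau},\qquad\bar u_j\ge-\frac{h_j}{2\tau\pi_j}.$$
Consider the $2n$ numbers $u_j^\star\bar v_j$ and $v_j^\star\bar u_j$. By (7), the negative ones sum to at least $-H/\tau>-1/4$.

Next, $4\pi_ju_j^tv_j^t=(h_j^t)^2-(h_j^{t+1})^2$, so $\sum_t\langle u^t,v^t\rangle\le0$. By (2) and (3),
$$\langle u^\star,v^t\rangle+\langle v^\star,u^t\rangle\le\langle u^t,v^t\rangle .$$
The $2n$ numbers therefore have a nonpositive sum. It follows that every subcollection of them has its sum in $[-1/4,1/4]$.

Finally, $A\bar x=b$ implies $c^\top\bar x-c^\top x^\star=\langle s^\star,\bar x\rangle$. This is $\mu$ times the sum of one such subcollection. The error is at most $\mu/4\le\varepsilon^2$, which completes the proof of Theorem 2. ∎

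## Appendix B: Proof of Theorem 1 and Corollaries 1 and 2

**Theorem 1.** Apply Theorem 2 with uniform $p$, $R=\chi$ and $\varepsilon=1/(2\chi)$. The solution is covered, with $E=B_0\triangle B^\star$. An entry that is at most $\varepsilon$ must be zero. Since the nonbasic reduced costs are positive,
$$\operatorname{supp}x^\star\subseteq P\subseteq B^\star .$$
The columns of $A_P$ are thus independent, and $x_P^\star$ is the unique solution of $A_P^\top A_Px_P=A_P^\top b$.

If the basic values are positive, then $P=B^\star$. This is then the only optimal basis, and it can be recognized by computing its basic solution and reduced costs. To dispense with $k$ and $\chi$, proceed in stages $r=1,2,\dots$. In stage $r$, try in parallel $k'=n$ and every power of two $k'\le n$. For each $k'$, use the largest power of two $\chi'$ whose run fits in $2^r$ rounds, if there is one, and check the result. Some $k'$ lies in $[k,2k]$, and overestimates of both parameters are valid. The process therefore stops within a constant factor of the stated bound. ∎

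**Corollary 1.** We use the standard facts that integer arithmetic, sums of many integers, and determinants of integer matrices (Berkowitz, 1984) have uniform circuits of polynomial size and polylogarithmic depth. By Cramer's rule, so does a round whose inputs have polynomial length.

It remains to bound these lengths. The weights are multiples of $1/n$ and are at most $8n$. The bounds are $\chi2^{-t}$ with $t=O(\log\chi)$. Within one sweep, the map $h^t\mapsto z^t$ is therefore a fixed affine map whose coefficients have polynomial length over a common denominator $\Delta$. Starting from $h^0=0$, the entries after $t\le\tau=O(n)$ steps are integers of polynomial length divided by $\Delta^t$. Only the rounded weights and the votes pass to the next sweep. ∎

**Corollary 2.** Let $B_0=\{j:q_j>1/2\}$ and $E=B_0\triangle B^\star$. Put $\delta_j=\min(q_j,1-q_j)$, $Z=\sum_j\delta_j$ and $p_j=\delta_j/Z$. The loss equals
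$$\sum_{j\in E}\log_2\frac1{\delta_j}+\sum_{j\notin E}\log_2\frac1{1-\delta_j}.$$
Each term of the first sum is at least 1, and the term of every column $j$ is at least $\delta_j$. Thus $|E|\le\ell$ and $Z\le\ell$. For nonempty $E$,
$$\sum_{e\in E}\log_2\frac1{|E|p_e}\le\ell+|E|\log_2\frac Z{|E|}\le\ell+Z\le2\ell .$$
Condition (1) holds with $k=\lceil\ell\rceil$ and $L=\lceil2\ell\rceil$. The proof of Theorem 1 now applies with this $p$. ∎

## Appendix C: Proof of Theorem 3

Let $E$ be the set of at most $k$ exceptional columns. It contains every wrong column, so the solution is covered with uniform $p$. Below we give a procedure that finds a set $U$ with
$$\{j:v_j^\star>1/2\}\subseteq U\subseteq E, \tag{9}$$
provided that (2) holds and $u_j^\star\ge\theta$ for all $j\notin E$.

In each phase, we run Test($i$) only for $i\in U$ and halve the bound on $v_j$ for every other column. All bounds stay valid by (9). For $j\notin E$, the bound on $u_j$ remains $R$, so the condition $u_j^\star\ge\theta$ persists.

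### C.1 The screening procedure

The procedure has its own parameters:
$$K=(k+1)\lceil\log_2n\rceil+3k,\qquad T'=2K+1,\qquad w'=2T'+1,$$
$$r=\frac\theta{8k},\qquad\tau'=\Big\lfloor\frac{256kw'}{\theta^2}\Big\rfloor+1 .$$
Start from $\pi_j=1/n$ and perform $T'$ sweeps of $\tau'$ steps, with no tested column. Each sweep starts from $h^0=0$ and uses the modified update
$$h_j^{t+1}=\max(|z_j^t|,\ r\pi_j).$$
A sweep *flags* column $j$ if $z_j^t<0$ in more than half of its steps. Let $F$ be the set of flagged columns with $\pi_j<1$, and write $\pi(F)=\sum_{j\in F}\pi_j$. After the sweep, set
$$\pi_j\leftarrow\min\Big\{1,\ \pi_j+\frac{h_j}H+\frac{\pi_j\mathbf 1\{j\in F\}}{\max(1,\pi(F))}\Big\}.$$
Weights never decrease. Their sum grows by at most 2 per sweep, so it is at most $w'$. The output $U$ is the set of columns flagged by a majority of the sweeps.

### C.2 Honest sweeps

Here we call a sweep honest if $\sum_{e\in E:\,\pi_e<1}h_e/\pi_e\le H$. A column with $\pi_j=1$ has $a_j/\pi_j\le1$. Hence an honest sweep still has $\sum_ja_jh_j/\pi_j\le2H$, and (8) holds with $w'$ in place of $w$.

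Call column $j$ *clear* if $j\notin E$ or $v_j^\star>1/2$. In the first case $z_j^\star=a_j\ge\theta\pi_j$, and in the second $-z_j^\star=a_j>1/2$. In both cases $a_j\ge r\pi_j$. Step $t$ *misses* a clear column if $z_j^tz_j^\star\le0$. Let $N_j$ be the number of misses. We bound
$$\Gamma=(z_j^t-z_j^\star)^2-(h_j^{t+1}-a_j)^2$$
in three cases.

- **A clear column, in any step.** Raising $|z_j^t|$ to $r\pi_j\le a_j$ can only move it toward $a_j$. So $\Gamma\ge0$.
- **A clear column, in a step that misses it.** Now $|z_j^t-z_j^\star|=|z_j^t|+a_j$, and $r\pi_j\le h_j^{t+1}\le|z_j^t|+a_j$. So
$$\Gamma=(|z_j^t|+h_j^{t+1})(|z_j^t|+2a_j-h_j^{t+1})\ge r\pi_ja_j .$$
- **Any other column.** There are at most $k$ of these. We can have $\Gamma<0$ only if $h_j^{t+1}=r\pi_j>a_j$. So $\Gamma\ge-r^2\pi_j^2$.

Divide (5) by $4\pi_j$, sum over steps and columns, and use (3) and (8). For an honest sweep, this gives
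$$0\le w'-\frac r4\sum_{j\text{ clear}}a_jN_j+\frac{\tau'kr^2}4 .$$
By the choice of $r$ and $\tau'$,
$$\sum_{j\text{ clear}}a_jN_j\le\frac{4w'}r+\tau'kr<\frac{\tau'\theta}4 .$$
This has two consequences for an honest sweep.

**(a)** A column with $v_j^\star>1/2$ has $N_j<\tau'/2$, so it is flagged.

**(b)** A flagged column outside $E$ has $N_j>\tau'/2$ and $a_j\ge\theta\pi_j$. These columns therefore have total weight less than $1/2$.

### C.3 Counts

Call a sweep *regular* if it is honest and $\pi(F)\le1$. We count the others.

- In at most $k$ sweeps, a member of $E$ reaches weight 1 for the first time.
- In every other dishonest sweep, $\prod_{e\in E}\pi_e$ at least doubles. This happens at most $k\log_2n$ times.
- In every other honest sweep with $\pi(F)>1$, the weight $\pi(E)$ grows by at least $\pi(F\cap E)/\pi(F)$, which exceeds $1/2$ by (b). This happens at most $2k$ times.

Thus at most $k\log_2n+3k$ sweeps are irregular. By (a), a column with $v_j^\star>1/2$ is unflagged at most $K$ times.

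By (b), whenever a regular sweep flags a column $j\notin E$, its weight is below $1/2$ and at least doubles. This happens at most $\log_2n$ times, so $j$ is flagged at most $K$ times in all. Since $T'=2K+1$, (9) follows.

Screening takes $T'\tau'=O(k^3\theta^{-2}\log^2n)$ solves per phase. The at most $k$ tests take $O(k^3\log n)$ solves per phase. The number of phases and the computation of the value are as in Appendix A. ∎

## Appendix D: Proof of Corollaries 3 to 5

Throughout, $p$ is uniform.

**Corollary 3.** Let $G$ be the payoff matrix of the maximizing row player, and let $\nu\in[1,2]$ be the value. Consider the LP
$$\min\{-\mathbf 1^\top x: Gx+x'=\mathbf 1,\ x,x'\ge0\}.$$
An equilibrium with row strategy $\xi$ and column strategy $\zeta$ gives the solution
$$x=\zeta/\nu,\qquad x'=\mathbf 1-G\zeta/\nu,\qquad s=G^\top\xi/\nu-\mathbf 1,\qquad s'=\xi/\nu,$$
and every solution arises in this way. All entries lie in $[0,1]$, and the objective is $-1/\nu$. Take the slack columns as $B_0$. The wrong columns then correspond to the supports of $\xi$ and $\zeta$. Theorem 2 with $R=1$ and $\varepsilon^2=\delta/4$ estimates $1/\nu$. Clipping the estimate to $[1/2,1]$ and inverting it gives $\nu$ to within $\delta$.

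Now suppose the equilibrium is unique. Every solvable LP has a solution in which each column has a positive value or a positive reduced cost (Goldman & Tucker, 1956). The unique solution therefore belongs to a basis with positive basic values and positive nonbasic reduced costs. Its supports $I$ and $J$ define a nonsingular square submatrix $G_{IJ}$ of order at most $k$. By Cramer's rule, every entry of the solution is an integer divided by $\det(2^\beta G_{IJ})$. This determinant has absolute value at most $(k2^{\beta+1})^k$. Theorem 1 applies with $\log\chi=O(k(\beta+\log k))$. ∎

**Corollary 4.** For a starting state $o$, use one variable per state–action pair $a$. Minimize $\sum_ac_ax_a$ over $x\ge0$ subject to
$$\sum_{a\text{ at }i}x_a-\gamma\sum_a\Pr(i\mid a)\,x_a=\mathbf 1\{i=o\}\qquad\text{for every state }i.$$
The columns of any deterministic policy form a basis. An optimal policy gives a solution in which $x^\star$ lists its discounted visit counts and $s_a^\star=Q^\star(a)-V^\star(i)$ for $a$ at $i$. Here $Q^\star$ and $V^\star$ are the optimal action and state values. All entries are at most $1/(1-\gamma)$, and the objective is $V^\star(o)$. Taking the given policy as $B_0$ leaves at most $\min(2k,n)$ wrong columns. Apply Theorem 2 with $R=1/(1-\gamma)$ and $\varepsilon^2=\delta$. ∎

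**Corollary 5.** For the quadratic program, take
$$\mathcal M=\{(x,s):Ax=b,\ s=c+Qx-A^\top y\text{ for some }y\}.$$
Property (M1) follows from $Q\succeq0$. The pair in (M2) corresponds to the unique minimizer, subject to $Ax=b$, of
$$c^\top x+\tfrac12x^\top Qx+\tfrac12(x-g)^\top D^{-1}(x-g).$$
For the complementarity problem, take $\mathcal M=\{(x,q+Mx):x\in\mathbb R^n\}$. Property (M1) follows from $M+M^\top\succeq0$, and (M2) holds because $D^{-1}+M$ is nonsingular. In both cases a solve is one linear system.

Under the final assumptions, Theorem 2 with $R=\chi$ and $\varepsilon=1/(2\chi)$ returns $P=\operatorname{supp}x^\star$. Consider the affine set of points of $\mathcal M$ with $s_j=0$ on $P$ and $x_j=0$ outside $P$. It contains $(x^\star,s^\star)$, whose remaining coordinates are positive. If it contained another point, a small step toward that point would give a second solution. The set is therefore a single point, which one linear system determines. ∎
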